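# Separable Stochastic Approximation Under Persistent Excitation: A Stability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SepSA algorithm of Gan, Su and Chen trains the linear parameters of a model by recursive least squares (RLS) and the others by stochastic gradient descent (SGD). On noise-free data, each of these two methods converges locally along every persistently exciting input stream. We ask whether their combination does. The answer depends on one integer, the *defect* $d$, which counts the linear parameters whose effect cannot be reproduced to first order by the nonlinear ones. If $d\le1$, SepSA converges locally on every such stream. If $d\ge2$ and the model is analytic in its input, there is always such a stream on which the true parameter is unstable, for all small constant learning rates and for a wide class of decaying ones. Near the true parameter the squared error after $k$ steps grows at most like $k^{d-1}$, and this exponent is sharp. In particular, nondegenerate one-hidden-layer ReLU networks of any width are stable, while a single tanh unit with an output bias is not.

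## I. Introduction

Many learning models are linear in one group of their parameters. They have the form

$$\eta(x;w)=\alpha^Th(x;\theta),\qquad w=(\alpha,\theta)\in\mathbb R^p\times\mathbb R^q, \tag{1}$$

where $p,q\ge1$ and $h$ is a feature map. Batch methods have exploited this structure since the work of Golub and Pereyra [2]. Gan, Su and Chen [1] proposed an online method, SepSA, which takes an RLS step in $\alpha$ and then an SGD step in $\theta$. They proved that the expected gradient tends to zero for independent and identically distributed samples. Their assumptions include bounded iterates and a well-conditioned RLS matrix.

An online learner often cannot choose the order of its data. In adaptive estimation, the usual substitute for independence is *persistent excitation* (PE): every window of a fixed length must carry information about every identifiable direction. On noise-free data, PE suffices for RLS and for small-step gradient descent [3], [4]. SepSA is made of exactly these two methods, so it is natural to ask whether it inherits their guarantee.

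In general it does not. An input that $\theta$ has already fitted leaves $\alpha$ unchanged, but it still enters the RLS matrix. The order of the data can therefore alter the metric in which $\alpha$ descends without reducing the error. Descent steps taken in alternating metrics can make a vector longer, provided that it has at least two dimensions to move in. The relevant dimension turns out to be

$$d=\dim\operatorname{span}\{\partial_{\alpha_i}\eta,\ \partial_{\theta_j}\eta\}-\dim\operatorname{span}\{\partial_{\theta_j}\eta\}, \tag{2}$$

where the derivatives are taken at the true parameter and regarded as functions of $x$. We call $d$ the *defect*.

There are positive results for related two-block methods. Wang *et al.* [5] analyze hierarchical least squares for bilinear systems under excitation conditions. Zeng *et al.* [6] obtain rates for two-time-scale gradient updates of the last layer and the body of a network. On the negative side, Reddi *et al.* [7] showed that a changing preconditioner can make Adam fail. The closest work we know is by Liu and Li [8]. They characterize the convergence of diffusion RLS over a network for a scalar parameter, and construct data on which it diverges for a vector parameter. That is a different recursion. In our problem the regressors are dictated by the model, and we seek a criterion that decides the question for each given model.

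The contributions of this paper are the following.

- For $d\le1$ we prove local convergence on every PE stream. For general $d$ we bound the growth of the squared error by $k^{d-1}$ and show that the exponent cannot be lowered (Theorems 1 and 3).
- We prove that *every* analytic model satisfying the nondegeneracy assumptions of Section II with $d\ge2$ is destabilized by some PE stream. One stream works for all sufficiently small constant learning rates (Theorem 2).
- We classify several standard models, and show that arbitrarily small changes in the frequencies of four data points can cause instability (Corollary 1 and Theorem 4).

Section II describes the setting. Section III contains the stability analysis, and Section IV gives the examples.

## II. Online Algorithm and the Defect of a Separable Model

The inputs $x_1,x_2,\dots$ form a deterministic *stream* in a compact subset $X$ of a Euclidean space. The labels are exact, $y_k=\eta(x_k;w^*)$. Fix $B_0\succ0$ and write $h_k=h(x_k;\theta_{k-1})$. With the classical SGD direction, SepSA [1, Algorithm 2] is

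$$\begin{aligned}
B_k^{-1}&=B_{k-1}^{-1}+h_kh_k^T,\\
\alpha_k&=\alpha_{k-1}-B_kh_k(\alpha_{k-1}^Th_k-y_k),\\
\theta_k&=\theta_{k-1}-\beta_k(\alpha_k^Th_k-y_k)\nabla_\theta\eta(x_k;\alpha_k,\theta_{k-1}).
\end{aligned}\tag{3}$$

We measure the error by $E(w)=\max_{x\in X}|\eta(x;w)-\eta(x;w^*)|$. The *tangent features* are

$$\varphi(x)=h(x;\theta^*),\qquad \psi(x)=\nabla_\theta\eta(x;w^*).$$

ASSUMPTION 1. *The map $h$ and its first two derivatives in $\theta$ are continuous for $x\in X$ and $\theta$ near $\theta^*$. The components of $\varphi$ are linearly independent functions on $X$, and so are those of $\psi$.*

Choose $x^1,\dots,x^q\in X$ such that the vectors $\psi(x^i)$ form a basis of $\mathbb R^q$. Define the matrix $M$ by $\varphi(x^i)=M^T\psi(x^i)$. The components of $\varphi-M^T\psi$ span a space of dimension $d$. Taking a basis $\chi=(\chi_1,\dots,\chi_d)$ of this space gives

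$$\varphi=L^T\chi+M^T\psi,\qquad \chi(x^i)=0,\qquad \operatorname{rank}L=d. \tag{4}$$

The components of $z=(\chi,\psi)$ are linearly independent. Moreover,

$$\varphi^Ta+\psi^Tb=z^T\Lambda(a,b),\qquad \Lambda(a,b):=(La,\ b+Ma).$$

The map $\Lambda$ is onto $\mathbb R^{d+q}$, and its kernel has dimension $p-d$.

ASSUMPTION 2. *There is a $C^2$ manifold of dimension $p-d$ through $w^*$ on which $E=0$.*

**Remark 1.** Assumption 2 says that the first-order redundancies come from exact ones, such as the rescaling of a ReLU unit. It holds trivially in the identifiable case $d=p$.

Write $z_k=z(x_k)$, and similarly $\varphi_k,\psi_k,\chi_k$. A stream is *persistently exciting* if there are $N$ and $\kappa>0$ such that

$$\sum_{i=k+1}^{k+N}z_iz_i^T\succeq\kappa I\qquad\text{for all }k\ge0. \tag{5}$$

For finite $X$, this holds whenever every point appears in every window of $N$ steps. The map $a\mapsto\Lambda(a,0)$ is injective. Hence (5) implies that

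$$H_k=\frac1k\sum_{i\le k}\varphi_i\varphi_i^T,\qquad P_k=LH_k^{-1}L^T$$

and their inverses are uniformly bounded for $k\ge N$.

A schedule $(\beta_k)$ is *$K$-admissible* if it is nonincreasing, $\beta_1\le1/K$, and $k\beta_k\ge K$ for all large $k$.

**Remark 2.** This class contains $\beta k^{-s}$ for all $0<\beta\le1/K$ and $0\le s<1$. Thus it includes the small constant rates, and constant rates are what the experiments of [1] use. It also contains $b/(k+k_0)$ for $b>K$ and $k_0\ge bK$, which is a schedule of the type analyzed in [1].

We call SepSA *stable on a stream* if, for some $K$ and every $K$-admissible schedule, the following holds. For each neighborhood of $w^*$, all trajectories starting close enough to $w^*$ stay in that neighborhood and satisfy $E(w_k)\to0$.

## III. Stability Analysis

Assumptions 1 and 2 are in force throughout, and all streams are PE. The positive constants $C,c,\lambda$ and those in $O(\cdot)$ may depend on the model, on $B_0,N,\kappa$, and on auxiliary objects fixed in a statement. They do not depend on $K$, which is taken large in comparison with them.

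Let $\mathbb B$ be the ball of radius $1/K$ around $w^*$. Call a step $n$ *late* if $k\beta_k\ge K$ for all $k\ge n$. A late step satisfies $n\ge K^2$.

### A. Error Equations

We split the error into a slow part $u\in\mathbb R^d$ and a fast part $v\in\mathbb R^q$.

**Lemma 1.** *Near $w^*$ there is a $C^2$ map*

$$\zeta(w)=(u,v)=\Lambda(w-w^*)+g(\alpha),\qquad g(\alpha^*)=0,\quad Dg(\alpha^*)=0,$$

*such that $c|\zeta(w)|\le E(w)\le C|\zeta(w)|$. Put $\zeta_k=\zeta(w_k)$ and $e_k=z_k^T\zeta_{k-1}$. If $k$ is late and $w_0,\dots,w_{k-1}\in\mathbb B$, then $|\alpha_k-\alpha_{k-1}|\le C|\zeta_{k-1}|/k$ and*

$$\begin{aligned}
u_k&=u_{k-1}-\tfrac1k\big[LH_k^{-1}\varphi_ke_k+O(|\zeta_{k-1}|/K)\big],\\
v_k&=v_{k-1}-\beta_k\big[\psi_ke_k+O(|\zeta_{k-1}|/K)\big].
\end{aligned}\tag{6}$$

*Proof.* The tangent space at $w^*$ of the manifold in Assumption 2 lies in $\ker\Lambda$. It equals $\ker\Lambda$ by a dimension count. The manifold is therefore locally parametrized by the orthogonal projection of $\alpha-\alpha^*$ onto $\ker L$.

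Given $w$, let $w^\circ$ be the point of the manifold with the same projection, and set $\zeta(w)=\Lambda(w-w^\circ)$. The point $w^\circ$ depends only on $\alpha$, and its derivative at $\alpha^*$ takes values in $\ker\Lambda$. This gives the stated form of $\zeta$. The $\alpha$-part of $w-w^\circ$ is orthogonal to $\ker L$, so $|\zeta|$ and $|w-w^\circ|$ are comparable. Since $E(w^\circ)=0$, the mean value theorem gives

$$\eta(x;w)-\eta(x;w^*)=z(x)^T\zeta+O(|w-w^*|\,|\zeta|).$$

The bounds on $E$ follow from the independence of the components of $z$.

Under the hypotheses on $k$, we have $h_i=\varphi_i+O(1/K)$ for $i\le k$. Thus $kB_k=H_k^{-1}+O(1/K)$, and

$$\alpha_k-\alpha_{k-1}=-\tfrac1k\big[H_k^{-1}\varphi_ke_k+O(|\zeta_{k-1}|/K)\big].$$

It follows that $\alpha_k^Th_k-y_k=e_k+O(|\zeta_{k-1}|/K)$, and hence

$$\theta_k-\theta_{k-1}=-\beta_k\big[\psi_ke_k+O(|\zeta_{k-1}|/K)\big].$$

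Substituting into the formula for $\zeta$, and using $Dg=O(1/K)$ and $1/k\le\beta_k/K$, gives (6). ∎

For $\omega\in\mathbb R^{p+q}$, start (3) at $w_0=w^*+\delta\omega$. Define the *linearized error* $\zeta_k^\omega$ as the derivative of $\zeta_k$ with respect to $\delta$ at $\delta=0$. Dividing (6) by $\delta$ and letting $\delta\to0$ shows that $\zeta_k^\omega$ satisfies (6) at every late step.

**Remark 3.** For each $k$, the linear map $\omega\mapsto\zeta_k^\omega$ is onto. Indeed, all residuals vanish at $w^*$, so the variation of $B_i$ does not enter the linearization. Step $i$ therefore linearizes to a rank-one perturbation of the identity, with determinant

$$\frac{1-\beta_i|\psi_i|^2}{1+\varphi_i^TB_{i-1}\varphi_i}\neq0.$$

The next lemma controls the fast variable. Its first step is the classical exponential stability of the gradient algorithm under PE [4].

**Lemma 2.** *Fix $R>1$. Let $n$ be late and $n<m\le Rn$. Suppose that (6) holds for $n<k\le m$ and that $|\zeta_n|=1$. Then $|\zeta_k|\le C$ and $|\zeta_k-\zeta_{k-1}|\le C/K$ on this range, and*

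$$|v_m|\le C\max_{n\le k\le m}|u_k|+C(n/m)^{\lambda K}+C/K. \tag{7}$$

*Moreover, for $n\le j<l\le m$,*

$$\frac1n\sum_{k=j+1}^l\psi_ke_k=O(1/K),\qquad \frac1n\sum_{k=j+1}^l(\psi_k^Tv_{k-1})e_k=O(1/K). \tag{8}$$

*Proof.* Consider first the recursion $f_i=(I-\beta_i\psi_i\psi_i^T)f_{i-1}$. Since $\beta_i|\psi_i|^2\le1$, we have $|f_i|^2\le|f_{i-1}|^2-\beta_i(\psi_i^Tf_{i-1})^2$. Over $N$ steps $f$ changes by $O(|f|/K)$, so (5) gives

$$|f_{k+N}|^2\le(1-\kappa\beta_{k+N}/2)|f_k|^2.$$

By monotonicity, $N\beta_{k+N}$ is at least the sum of the next $N$ step sizes. Hence

$$\Big\|\prod_{i=j+1}^k(I-\beta_i\psi_i\psi_i^T)\Big\|\le C\exp\Big(-\lambda\sum_{i=j+1}^k\beta_i\Big). \tag{9}$$

We also have $\sum_{j\le k}\beta_j\exp(-\lambda\sum_{i=j+1}^k\beta_i)\le C$ and $\sum_{i=n+1}^k\beta_i\ge K\log(k/n)-1$. Variation of constants in (6) now gives

$$|v_k|\le C(n/k)^{\lambda K}+C\max_{n\le j<k}\big(|u_j|+|v_j|/K\big). \tag{10}$$

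Put $a_k=1+\max_{n\le j\le k}|u_j|$. For large $K$ the last term in (10) can be absorbed, so $\max_{n\le j\le k}|v_j|\le Ca_k$. The first line of (6) then gives $a_k\le(1+C/k)a_{k-1}$. Thus $\zeta_k$ is bounded. The bound on its increments follows from (6), and (7) follows from (10).

Finally, (6) and $\beta_k\le1/K$ give

$$\psi_ke_k=\frac{v_{k-1}-v_k}{\beta_k}+O(1/K),\qquad 2(\psi_k^Tv_{k-1})e_k=\frac{|v_{k-1}|^2-|v_k|^2}{\beta_k}+O(1/K).$$

The weights $1/\beta_k$ are nondecreasing and at most $Rn/K$. Summation by parts proves (8). ∎

### B. Convergence and a Growth Bound

The following proof uses a determinant ratio to control the growth of the RLS matrix. This device goes back to Lai and Wei [9].

**Theorem 1.** *For every PE stream there are $K,\lambda>0$ such that, for every $K$-admissible schedule,*

$$E(w_k)^2\le C_\beta\,k^{d-1-\lambda}\,|w_0-w^*|^2\qquad\text{whenever }w_0,\dots,w_{k-1}\in\mathbb B. \tag{11}$$

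*Here $C_\beta$ may depend on the schedule. If $d\le1$, or if $H_k$ converges, then SepSA is stable on the stream. In these cases, for $w_0$ near $w^*$, the iterates converge to an exact fit and $E(w_k)^2=O(k^{-\lambda})$.*

*Proof.* Fix a small $\tau>0$. Take $K\ge\tau^{-2}$ so large that $(1+\tau)^{-\lambda K}\le\tau$, with $\lambda$ as in (7). Let $n$ be late, put $m=\lceil(1+\tau)n\rceil\le2n$, and suppose that (6) holds for $n<k\le m$. By homogeneity we may assume $|\zeta_n|=1$. Write $\langle\cdot\rangle=n^{-1}\sum_{k=n+1}^m$. The constants up to (13) do not depend on $\tau$.

On this window, $u_k=u_n+O(\tau)$ and $(n/k)H_k^{-1}=H_n^{-1}+O(\tau)$. By (4), (6) and the first estimate in (8),

$$u_m=u_n-P_n\langle\chi e\rangle+O(\tau^2).$$

The second estimate in (8) gives $u_n^T\langle\chi e\rangle=\langle e^2\rangle+O(\tau^2)$. On each block of $N$ steps, $\zeta$ changes by $O(1/K)$. So (5) bounds the sum of $e_k^2$ over such a block below by $\kappa|u_n|^2-O(\tau)$. It follows that $\langle e^2\rangle\ge\kappa\tau|u_n|^2/N-O(\tau^2)$. Together with (7), this yields

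$$u_m^TP_n^{-1}u_m\le(1-2c\tau)\,u_n^TP_n^{-1}u_n+C\tau^2,\qquad |v_m|^2\le C|u_n|^2+C\tau^2. \tag{12}$$

Define $V_k=u_k^TP_k^{-1}u_k+\tau^{3/2}|v_k|^2$. Since $|u_n|^2+|v_n|^2=1$, for small $\tau$ we obtain from (12)

$$\begin{aligned}
u_m^TP_n^{-1}u_m+2\tau^{3/2}|v_m|^2
&\le(1-2c\tau+C\tau^{3/2})\,u_n^TP_n^{-1}u_n+C\tau^2|v_n|^2\\
&\le(1-c\tau)V_n.
\end{aligned}$$

Consequently,

$$V_m\le G(1-c\tau)V_n\qquad\text{for any }G\ge\tfrac12\text{ with }P_m^{-1}\preceq GP_n^{-1}. \tag{13}$$

The matrices $kP_k^{-1}=(L(kH_k)^{-1}L^T)^{-1}$ are nondecreasing in $k$. Hence all eigenvalues of $(m/n)P_nP_m^{-1}$ are at least one, and the largest is at most their product. We may therefore take

$$G=(m/n)^{d-1}\,\frac{\det P_n}{\det P_m}\ \ge\ \frac nm.$$

For $d=0$, the variable $u$ is absent and the determinants equal one.

Apply (13) on consecutive windows, beginning at a fixed late step $n_0$. The determinants telescope, and the number of completed windows before step $k$ is at least $\log_2(k/n_0)-1$. Lemma 2 covers the steps inside a window. Each of the first $n_0$ steps multiplies $|w-w^*|$ by at most a constant, because $B_k\preceq B_0$. This proves (11).

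If $H_k$ converges, we can instead take $G=1+c\tau/2$ for all large $n$. In this case, as in the case $d\le1$, we get

$$|\zeta_k|\le C_\beta k^{-\lambda/2}|w_0-w^*|$$

for some $\lambda>0$, up to and including the first exit from $\mathbb B$. By Lemma 1 the increments of $\alpha$ are summable, and $\theta$ is a smooth function of $(\alpha,v)$. So $|w_k-w^*|\le C_\beta|w_0-w^*|$ on the same range. For $w_0$ close to $w^*$ there is therefore no exit, $\alpha_k$ converges, and $\zeta_k\to0$. ∎

### C. A Criterion for Instability

We now build streams whose input frequencies change on the time scale $\log k$. The averaging argument is a deterministic form of the ODE method [3] with two time scales [10].

For a finitely supported probability measure $\pi$ on $X$, put $\Phi(\pi)=\int\varphi\varphi^Td\pi$ and $Z(\pi)=\int zz^Td\pi$. Define the positive semidefinite matrix $S(\pi)$ by

$$u^TS(\pi)u=\min_v\int(\chi^Tu+\psi^Tv)^2\,d\pi.$$

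A *program* is a family $(\pi_t)_{0\le t\le\ell}$ of such measures, with $\ell>0$, that is constant on each of finitely many intervals called *stages*. It drives the system

$$\dot H=\Phi(\pi_t)-H,\qquad \dot u=-P(H)S(\pi_t)u,\qquad P(H):=LH^{-1}L^T. \tag{14}$$

For $H(0)=H\succ0$, write $H(\ell)=F(H)$ and $u(\ell)=U(H)u(0)$. The map $F$ is affine with slope $e^{-\ell}$, so it has a unique fixed point $\bar H$. When $\bar H\succ0$, we call $U(\bar H)$ the *monodromy* of the program.

A program is *regular* if every $\pi_t$ has rational weights and $Z(\pi_t)\succ0$. In that case $\bar H\succ0$.

**Remark 4.** Every program is a limit of regular ones. Fix $\pi^\circ$ with $Z(\pi^\circ)\succ0$. Approximate each $\pi$ by measures $\pi'$ with positive rational weights on $\operatorname{supp}\pi\cup\operatorname{supp}\pi^\circ$. Then $\Phi(\pi')\to\Phi(\pi)$ and $S(\pi')\to S(\pi)$. For the second limit, the upper bound comes from inserting a minimizer $v$ for $\pi$, and the lower bound from $\pi'\ge(1-o(1))\pi$. Since $H(t)\succeq e^{-\ell}H(0)$, the maps $F$ and $U$ converge uniformly on compact sets of positive definite matrices. The fixed points also converge.

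For each measure in a regular program, fix a finite word of inputs having that empirical measure. To *play* the program from step $n$ means the following: for each stage $[t,t']$, cycle through its word during the steps $\lceil ne^t\rceil<k\le\lceil ne^{t'}\rceil$.

Given finitely many regular programs, form a stream by cycling through one of their words up to a large step $n_0$ and then playing the programs one after another, in any order. If $n_0$ is large enough, every window of twice the maximal word length contains a full cycle of some word. All these streams are therefore PE with the same $N$ and $\kappa$. The stream *generated* by a regular program is the one that repeats it forever.

**Lemma 3.** *Suppose that one of these programs is played from a late step $n$ to $m=\lceil ne^\ell\rceil$. Then $H_m=F(H_n)+O(1/n)$. If (6) holds for $n<k\le m$, then*

$$u_m=U(H_n)u_n+O(|\zeta_n|/K),\qquad |v_m|\le C|u_n|+C|\zeta_n|/K. \tag{15}$$

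*Proof.* Let $H(t),u(t)$ solve (14) with initial data $H_n,u_n$. Comparing $kH_k=nH_n+\sum_{i=n+1}^k\varphi_i\varphi_i^T$ with $\frac{d}{dt}(e^tH)=e^t\Phi(\pi_t)$ gives $H_k=H(\log(k/n))+O(1/n)$.

Normalize $|\zeta_n|=1$, and let the steps $j<k\le l$ belong to one stage, with measure $\pi$. By Lemma 2, $\zeta$ changes by $O(1/K)$ during one cycle of the word. Hence

$$\frac1n\sum_{k=j+1}^lz_ke_k=Z(\pi)\,\frac1n\sum_{k=j+1}^l\zeta_{k-1}+O(1/K).$$

By (8), the last $q$ components of the left side are $O(1/K)$. Use these $q$ equations to eliminate the sum of the $v_{k-1}$. The resulting Schur complement is $S(\pi)$, so (4) gives

$$\frac1n\sum_{k=j+1}^l\big(\varphi_ke_k-L^TS(\pi)u_{k-1}\big)=O(1/K).$$

The weights $(n/k)LH_k^{-1}$ are bounded and have increments $O(1/n)$. Summation by parts in (6) therefore yields

$$u_l=u_n-\sum_{k=n+1}^l\frac1kP_kS(\pi^{(k)})u_{k-1}+O(1/K),\qquad n\le l\le m,$$

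where $\pi^{(k)}$ is the measure in use at step $k$. The sequence $u(\log(l/n))$ satisfies the same relation with error $O(1/n)$. Gronwall's inequality gives $u_l=u(\log(l/n))+O(1/K)$. This proves the first part of (15), and the second part follows from (7). ∎

We write $\rho(T)$ for the spectral radius of $T$.

**Lemma 4.** *Let a regular program of length $\ell$ have monodromy $T$ with $\rho(T)>e^{\gamma\ell}$, where $\gamma>0$. For the stream it generates there are $K,\varepsilon_0>0$ with the following property. For every $K$-admissible schedule there is a proper subspace $\mathcal N\subset\mathbb R^{p+q}$ such that, for $\omega\notin\mathcal N$:*

*(i) $|\zeta_k^\omega|\ge k^\gamma$ for all large $k$;*

*(ii) for all sufficiently small $\delta>0$, the iteration (3) started at $w^*+\delta\omega$ reaches $E(w_k)\ge\varepsilon_0$ at some step $k\le\delta^{-C}$.*

*Proof.* Let $n_j$ be the step at which the $j$th repetition ends. Then $n_j$ is comparable to $e^{j\ell}$, and $H_{n_j}\to\bar H$ by Lemma 3.

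Choose $r\in(e^{\gamma\ell},\rho(T))$ that is not the modulus of an eigenvalue of $T$. Split $u=u^++u^-$ along the spectral subspaces for moduli above and below $r$. In suitable norms, and for some $0<\epsilon<r/3$,

$$|Tu^+|\ge(r+3\epsilon)|u^+|,\qquad |Tu^-|\le(r-3\epsilon)|u^-|.$$

Put $a_j=|u^+_{n_j}|$ and $b_j=|u^-_{n_j}|+\vartheta|v_{n_j}|$. Choose first $\vartheta>0$ small, then $K$ large, and then $j_0$ large. For $j\ge j_0$, as long as (6) holds, (15) gives

$$a_{j+1}\ge(r+3\epsilon)a_j-\epsilon(a_j+b_j),\qquad b_{j+1}\le(r-3\epsilon)b_j+\epsilon(a_j+b_j).$$

Therefore

$$\begin{aligned}
a_j>b_j&\ \Longrightarrow\ a_{j+1}\ge(r+\epsilon)a_j\ \text{ and }\ a_{j+1}>b_{j+1},\\
a_j\le b_j&\ \Longrightarrow\ b_{j+1}\le(r-\epsilon)b_j.
\end{aligned}\tag{16}$$

Let $\mathcal N$ be the subspace of all $\omega$ for which $r^{-j}\zeta^\omega_{n_j}$ is bounded. By Remark 3, some $\omega$ has $a_{j_0}>b_{j_0}$, so $\mathcal N$ is proper. If $\omega\notin\mathcal N$, then (16) forces $a_{j_1}>b_{j_1}$ for some $j_1\ge j_0$. From then on $a_j$ grows at least like $(r+\epsilon)^j$. Lemma 2 gives $|\zeta^\omega_{n_{j+1}}|\le C|\zeta_k^\omega|$ for $n_j\le k\le n_{j+1}$, and (i) follows.

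Now consider the true trajectory from $w^*+\delta\omega$ with $\delta$ small. Up to step $n_{j_1}$ it stays within $C_\omega\delta$ of $w^*$, and at that step it has $a_{j_1}>b_{j_1}$ and $a_{j_1}\ge\delta/C_\omega$. Here $C_\omega$ does not depend on $\delta$. By (16), the trajectory leaves $\mathbb B$ within $O(\log(1/\delta))$ repetitions.

Let $k^*$ be the exit step, with $n_{j^*}<k^*\le n_{j^*+1}$. For $j_1\le j\le j^*$, Lemmas 1 and 2 show that $\alpha$ moves by at most $Ca_j$ between steps $n_j$ and $\min(n_{j+1},k^*)$. They also give $|v_{k^*}|\le Ca_{j^*}$. Since the $a_j$ grow geometrically,

$$1/K\le|w_{k^*}-w^*|\le CC_\omega\delta+Ca_{j^*}.$$

For small $\delta$ this gives $E(w_{n_{j^*}})\ge c/K=:\varepsilon_0$. ∎

### D. Instability of Every Analytic Model With Defect at Least Two

ASSUMPTION 3. *The set $X$ is the closure of a connected open set $\Omega$ on which $\varphi$ and $\psi$ are real analytic.*

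Let $\mathcal H$ be the set of positive definite matrices $\Phi(\mu)$, where $\mu$ is a finitely supported probability measure on $\{x\in\Omega:\psi(x)\ne0\}$. This set of inputs is dense in $X$, so $\mathcal H$ is not empty. Fix $H^\circ\in\mathcal H$ and put

$$\mathcal K=\{H:\tfrac12H^\circ\preceq H\preceq2H^\circ\}.$$

Call a matrix $T$ *realizable* if, for each $\epsilon>0$, there is a program with $F(\mathcal K)\subset\operatorname{int}\mathcal K$ and $\|U(H)-T\|<\epsilon$ on $\mathcal K$. By Remark 4, the program can be taken regular. Concatenating programs shows that the realizable matrices form a closed semigroup $\mathcal T$.

The next lemma is the main step. If $\mathcal T$ were bounded, it would be nonexpansive in some norm, by the construction of Rota and Strang [11]. We show that this norm would fail to be differentiable on an open set.

**Lemma 5.** *Under Assumption 3, if $d\ge2$, the orbit $\mathcal Tu$ is unbounded for every $u\ne0$.*

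*Proof.* *Step 1: the metric can be changed without moving $u$.* If $\psi(x)\neq0$, the point mass at $x$ has $S=0$. Let $\Phi(\mu)\in\mathcal H$, where $\mu$ has weights $\mu_i$. Run the point masses of $\mu$ one after another, with stage endpoints satisfying $e^{t_i}-e^{t_{i-1}}=R\mu_i$. This leaves $u$ unchanged and sends $H$ to

$$\frac{H+R\Phi(\mu)}{1+R}.$$

As $R\to\infty$, this tends to $\Phi(\mu)$ uniformly for bounded $H$. In particular, $I\in\mathcal T$.

*Step 2: oblique projections are realizable.* Use Step 1 to steer to any $H\in\mathcal H$, run a measure $\nu$ for time $t$, and steer back to $H^\circ$. This shows that the transition matrix $U_t$ of $\nu$, started at $H$, lies in $\mathcal T$. Since $U_t=I-tP(H)S(\nu)+O(t^2)$,

$$\exp(-tP(H)S(\nu))=\lim_{n\to\infty}U_{t/n}^n\in\mathcal T. \tag{17}$$

Let $s=\chi(x)\ne0$, and let $\nu$ be uniform on $x^1,\dots,x^q,x$. By (4),

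$$(q+1)\,u^TS(\nu)u=\min_v\Big[\sum_i(\psi(x^i)^Tv)^2+(s^Tu+\psi(x)^Tv)^2\Big].$$

The right side is a positive multiple of $(s^Tu)^2$. Letting $t\to\infty$ in (17) gives

$$\Pi_{H,s}:=I-\frac{P(H)ss^T}{s^TP(H)s}\in\mathcal T.$$

*Step 3: for $s\neq0$, the vectors $P(H)s$ with $H\in\mathcal H$ span $\mathbb R^d$.* Suppose that $b^TP(H)s=0$ for all $H\in\mathcal H$. Take $x\in\Omega$ with $\psi(x)\ne0$. Differentiating along $(1-t)H^\circ+t\varphi(x)\varphi(x)^T$ at $t=0$ gives

$$\big(b^TL(H^\circ)^{-1}\varphi(x)\big)\big(s^TL(H^\circ)^{-1}\varphi(x)\big)=0.$$

Both factors are analytic on $\Omega$, so one of them vanishes identically. The components of $\varphi$ are independent and $L$ has rank $d$. As $s\ne0$, we conclude that $b=0$.

*Step 4: $\mathcal T$ is unbounded.* Suppose that it is bounded. Then $\|u\|_*=\sup_{T\in\mathcal T}|Tu|$ is a norm, and no element of $\mathcal T$ increases it. Let $s=\chi(x)\ne0$, and let $u\ne0$ be orthogonal to $s$. Since $\Pi_{H,s}(u+tP(H)s)=u$,

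$$\|u\|_*\le\|u+tP(H)s\|_*\qquad\text{for all }t\in\mathbb R,\ H\in\mathcal H.$$

If the norm were differentiable at $u$, its gradient would be orthogonal to every $P(H)s$. The gradient would then vanish by Step 3. This is impossible, because its inner product with $u$ equals $\|u\|_*$.

Take a ball in $\Omega$ on which $\chi\neq0$. By analyticity, the values of $\chi$ on this ball span $\mathbb R^d$. Since $d\ge2$, the ball contains $x',x''$ such that $\chi(x')$ and $\chi(x'')$ are independent. The set

$$\{u:\ \chi(x')^Tu>0>\chi(x'')^Tu\}$$

is then open and nonempty. By the intermediate value theorem, each of its points is orthogonal to $\chi(x)$ for some $x$ in the ball. So the norm is nowhere differentiable on this open set. This contradicts Rademacher's theorem, by which a Lipschitz function is differentiable almost everywhere.

*Step 5: every nonzero orbit is unbounded.* The vectors with bounded orbit form a $\mathcal T$-invariant subspace $W$, which is proper by Step 4. Suppose that $0\ne u\in W$, and choose $s=\chi(x)$ with $s^Tu\ne0$. For each $H\in\mathcal H$, the vector $u-\Pi_{H,s}u\in W$ is a nonzero multiple of $P(H)s$. Step 3 gives $W=\mathbb R^d$, a contradiction. ∎

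We also use the theorem of Berger and Wang [12]. It states that, for a finite set of real square matrices,

$$\lim_{n\to\infty}\max_T\|T\|^{1/n}=\limsup_{n\to\infty}\max_T\rho(T)^{1/n},$$

where $T$ ranges over all products of $n$ matrices from the set.

**Theorem 2.** *Under Assumptions 1–3, SepSA is stable on every PE stream if and only if $d\le1$.*

*If $d\ge2$, there are a PE stream with finitely many distinct inputs and constants $K,\gamma,\varepsilon_0>0$ such that conclusions (i) and (ii) of Lemma 4 hold for every $K$-admissible schedule. If in addition $d=p$, then the following also holds.*

*(iii) For $\omega\notin\mathcal N$ and all small $\delta>0$, there is a PE stream, depending on the schedule and the starting point $w^*+\delta\omega$, on which all iterates stay in $\mathbb B$ and $\liminf_kE(w_k)>0$.*

*Proof.* Theorem 1 covers $d\le1$, so let $d\ge2$. By Lemma 5 and compactness of the unit sphere, there are finitely many matrices $T_1,T_2,\ldots\in\mathcal T$ with

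$$\max_i|T_iu|\ge4|u|\qquad\text{for all }u.$$

For each $n$, some product of $n$ of these matrices has norm at least $4^n$. By the Berger–Wang theorem, some product $T\in\mathcal T$ has $\rho(T)>1$.

Realize $T$ accurately by a regular program. Its map $F$ preserves $\mathcal K$, so $\bar H\in\operatorname{int}\mathcal K$. Its monodromy is thus close to $T$ and has spectral radius greater than one. Lemma 4 gives (i) and (ii), and (ii) excludes stability.

For (iii), apply (17) with $\nu=\pi^\circ$ and large $t$. Since $S(\pi^\circ)\succ0$, this gives $T_0\in\mathcal T$ with $\|T_0\|\le1/4$. Realize $T_0,T_1,\dots$ to within $1/8$ by regular programs. Choose $n_0$ and the constants above for this whole finite family. The matrices $U(H)$ of these programs, and their inverses, are bounded on $\mathcal K$. Lemma 3 then shows that, for a large fixed $\Gamma$ and all sufficiently large $K$, each program preserves the conditions

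$$H_n\in\mathcal K,\qquad |v_n|\le\Gamma|u_n|. \tag{18}$$

Under (18), each program multiplies $|u|$ by a factor in $[c,C]$. The program for $T_0$ multiplies it by at most $1/2$, and one of the others multiplies it by at least $2$.

Follow the stream of Lemma 4 until step $n_{j_1}$. If $\Gamma$ and $j_0$ are large enough, (18) holds there and $u\ne0$. From then on, play a doubling program whenever $|u_n|\le\varepsilon_1$, and the halving program otherwise. For small $\delta$, the value of $|u|$ at the ends of the programs is always at most $C\varepsilon_1$ and eventually at least $c\varepsilon_1$. Lemma 2 extends such bounds to $|\zeta_k|$ at the intermediate steps. Since $d=p$, the quantities $|\zeta|$ and $|w-w^*|$ are comparable. A small $\varepsilon_1$ therefore keeps the trajectory in $\mathbb B$, which justifies the use of (6) at every step. ∎

**Remark 5.** In (iii), the iterates are bounded and the normalized RLS matrix is uniformly well conditioned, as Assumptions 2 and 3 of [1] require. There is no conflict with the theorem of [1], which assumes independent, identically distributed samples. Part (iii) shows that PE cannot take the place of that assumption.

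**Remark 6.** When $d=p$, plain SGD on all of $w$ converges locally on the same streams. Its error obeys a linear recursion of the type in (9), with regressor $(\varphi,\psi)$, up to a remainder $O(\beta_k|w_{k-1}-w^*|^2)$. Variation of constants then gives convergence.

### E. Sharpness of the Growth Rate

Any continuous functions $\varphi$ and $\psi$ occur as the tangent features of a model of the form (1). With $\mathbf e_i$ denoting the coordinate vectors, take

$$h(x;\theta)=\varphi(x)+(\psi(x)^T\theta)\,\mathbf e_1,\qquad w^*=(\mathbf e_1,0). \tag{19}$$

**Theorem 3.** *For each $d\ge2$ there is a model with defect $d$, $p=d$ and $q=1$ that has the following property. For every $0<\gamma<(d-1)/2$, the conclusions of Lemma 4 hold with this $\gamma$ on some PE stream. Hence $d-1$ in (11) cannot be replaced by a smaller number.*

*Proof.* Use (19) with inputs $x=(s,b)\in\mathbb R^d\times\mathbb R$, where $|s|,|b|\le1$, and with $\varphi=s$ and $\psi=b$. We may take $\chi=\varphi$ and $L=I$.

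In (14), put $A=e^tH$ and start from $H=I/d$. For a unit vector $s$, the point masses at $(s,1)$ and at $(s,0)$ both give $\dot A=e^tss^T$. The first has $S=0$ and keeps $u$ constant. The second has $S=ss^T$ and keeps $Au$ constant. By spectral decomposition, we can therefore add any positive semidefinite matrix to $A$ while keeping either $u$ or $Au$ fixed. Throughout, $\operatorname{tr}A=e^t$.

Put $f=A^{1/2}u$. We use two operations, both of which send diagonal $A$ to diagonal $A$.

*Pump.* If $f$ points along $\mathbf e_i$, multiply $A_{ii}$ by $R>1$ with $u$ fixed. This multiplies $f$ by $\sqrt R$.

*Turn.* Let $Q\succeq I$. Add $A^{1/2}(Q-I)A^{1/2}$ with $Au$ fixed. Then add $A^{1/2}(\|Q\|I-Q)A^{1/2}$ with $u$ fixed, where $A^{1/2}$ refers to the initial matrix both times. The result is

$$A\mapsto\|Q\|A,\qquad f\mapsto\|Q\|^{1/2}Q^{-1}f.$$

A suitable $Q$ rotates the direction of $f$ by $45^\circ$ in any prescribed plane containing $f$. Two such moves take this direction from $\mathbf e_i$ to $\mathbf e_{i+1}$, with indices modulo $d$. They multiply $A$ and $|f|$ by absolute constants $c_1$ and $c_2$, respectively.

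Pump and then turn, for $i=1,\dots,d$. This multiplies $A$ by $c_1^dR$. It returns $f$ to the direction $\mathbf e_1$, with its length multiplied by $c_2^dR^{d/2}$. So the program has $e^\ell=c_1^dR$ and $\bar H=I/d$, and its monodromy has the eigenvalue

$$c_2^d\,c_1^{-d/2}R^{(d-1)/2}.$$

For large $R$ this exceeds $e^{\gamma\ell}$. By Remark 4, a nearby regular program also has $\rho(T)>e^{\gamma\ell}$, and Lemma 4 applies.

Finally, dividing a bound of the form (11) by $\delta^2$ and letting $\delta\to0$ gives the same bound for $|\zeta_k^\omega|^2$. This proves the last assertion. ∎

## IV. Examples

### A. Standard Models

Write $\bar x=(x,1)$.

**Corollary 1.** *Suppose that the weights $\alpha_j^*$ of all hidden units are nonzero.*

*(a) Consider the ReLU network $\alpha_0+\sum_j\alpha_j\max(\theta_j^T\bar x,0)$, of any width. Suppose that $X$ avoids the hyperplanes $\theta_j^{*T}\bar x=0$ and that the independence conditions of Assumption 1 hold. Then SepSA is stable on every PE stream.*

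*(b) Let $X$ be a closed ball. All three instability conclusions of Theorem 2 hold for each of the following models.*

- *The network $\alpha_0+\sum_j\alpha_j\tanh(\theta_j^T\bar x)$ with at least one unit, if no unit is constant and $\theta_i^*\neq\pm\theta_j^*$ for $i\ne j$.*
- *The Gaussian network $\sum_j\alpha_je^{-|x-\theta_j|^2}$ with at least two units and distinct centers.*
- *The sum $\sum_j\alpha_je^{\theta_jx}$ with at least two terms and distinct exponents.*

*Proof.* (a) Homogeneity gives $\partial_{\alpha_j}\eta=\theta_j^T\nabla_{\theta_j}\eta/\alpha_j$ for every hidden unit. Only $\alpha_0$ can contribute to (2), so $d\le1$. Near $w^*$, the network is a linear function of $\alpha_0$ and the products $\alpha_j\theta_j$. The map from $w$ to these quantities is a submersion. The exact fits therefore form a smooth manifold of codimension $q+d$, which is Assumption 2. Theorem 1 applies.

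(b) It suffices to show that the components of $(\varphi,\psi)$ are jointly independent, since then $d=p\ge2$. By analyticity, this may be checked on the whole input space. Fukumizu [13] proved that the parameter derivatives of a one-hidden-layer logistic network are linearly independent under the stated irreducibility conditions. The tanh network is an affine reparametrization of that network. For the other two models, the claim reduces to the independence of the functions $e^{a^Tx}$ and $x_ie^{a^Tx}$ for distinct vectors $a$. ∎

The regression experiments of [1] use the architecture in (a). The dichotomy shows that its robustness to data order does not carry over to the smooth models in (b).

### B. Arbitrarily Mild Drift

The streams built in Section III-D concentrate on one input for long periods. For some models, far smaller changes are enough.

**Theorem 4.** *For every rational $\varepsilon\in(0,1)$ there is a model with $p=q=d=2$ on four inputs for which the conclusions of Lemma 4 hold on a stream that alternates between the two frequency vectors*

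$$\pi_\pm=\tfrac14(1\pm\varepsilon,\ 1\mp\varepsilon,\ 1\pm\varepsilon,\ 1\mp\varepsilon).$$

*The stream switches $O(\log k)$ times in its first $k$ steps. SepSA is stable on any periodic stream with either one of these frequency vectors.*

*Proof.* Let $\sigma=\varepsilon^2/2$, and let $b>0$ be small. Use (19) with the following tangent features.

| Input | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\varphi$ | $(1,1)$ | $(1,-1)$ | $\sqrt b\,(1,\sigma)$ | $\sqrt b\,(1,-\sigma)$ |
| $\psi$ | $(1,0)$ | $(0,1)$ | $0$ | $0$ |

Here $d=2$, and we may take $L=I$. Put

$$D=\operatorname{diag}(1,\sigma),\qquad G_\pm=\frac12\begin{pmatrix}1&\pm\varepsilon\\ \pm\varepsilon&1\end{pmatrix},\qquad Y_\pm=G_\pm^{-1}DG_\pm D.$$

Then $S(\pi_\pm)=bDG_\pm D$ and $\Phi(\pi_\pm)=G_\pm+bDG_\pm D$.

Consider the regular program that runs $\pi_+$ and then $\pi_-$, each for time $\tau/b$. Along its periodic solution, $H$ is a convex combination of $\Phi(\pi_+)$ and $\Phi(\pi_-)$. At time $t$ after the start of a stage, $H=G_\pm+O(b+e^{-t})$. As $b\to0$, the monodromy therefore tends to

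$$e^{-\tau Y_-}e^{-\tau Y_+}=I-\tau(Y_++Y_-)+O(\tau^2).$$

Direct multiplication gives

$$Y_++Y_-=\frac{2}{1-\varepsilon^2}\operatorname{diag}\big(1-\varepsilon^2\sigma,\ \sigma^2-\varepsilon^2\sigma\big).$$

The second diagonal entry is negative, since $\sigma^2-\varepsilon^2\sigma=-\varepsilon^4/4$. Choosing first $\tau$ and then $b$ small gives a monodromy with spectral radius greater than one, and Lemma 4 applies.

On a periodic stream $H_k$ converges, so the last assertion follows from Theorem 1. ∎

## V. Conclusion

For nondegenerate analytic separable models, persistent excitation guarantees the local convergence of SepSA exactly when the defect is at most one. The defect also gives the sharp worst-case growth exponent $d-1$ of the squared error. The instability comes from inputs that change the RLS metric without correcting the linear parameters, and it disappears when the normalized Gram matrix $H_k$ converges.

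These results are local and concern exact labels and the plain SGD update. The destabilizing streams are worst-case constructions whose stages can be very long. We make no claim about how often such streams arise in practice.
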